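# Efficient learning equilibrium: how much monitoring, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *efficient learning equilibrium* (ELE) is a tuple of learning algorithms that, whatever game is being repeated, quickly secures the payoffs of a Nash equilibrium and quickly makes deviations unprofitable. Brafman and Tennenholtz proved that one exists for two players with perfect monitoring. We settle the existence question for $n$ players with $k$ actions each, public actions, no communication channel, and any pattern of who observes whose payoff. An ELE exists if and only if at least $\min(n,3)$ players observe all payoffs. With perfect monitoring, the optimal time to reach accuracy $\varepsilon$ lies between $(k^n-k)(1/\varepsilon-1)$ and $\lceil (k^n-1)/\varepsilon\rceil$. In every other case in which an ELE exists, time $O(k^n\varepsilon^{-1}\log(1/\varepsilon))$ suffices, and the logarithm cannot be removed. We also characterize existence for payoffs of bounded precision.

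*Keywords:* Learning equilibrium; Ex-post equilibrium; Imperfect monitoring; Multi-agent learning; Repeated games; Lower bounds

## 1. Introduction

When agents built by different designers learn in a shared environment, each designer is free to replace its agent's algorithm. A recommendation on how to learn is credible only if no designer gains by ignoring it. Brafman and Tennenholtz [3] formalized this idea as efficient learning equilibrium. Two requirements must hold in every game, although the agents do not initially know which game they face:

1. If everyone follows the recommendation, then after polynomially many iterations the average payoffs are at least those of some Nash equilibrium, up to $\varepsilon$.
2. After polynomially many iterations, no unilateral deviation raises the deviator's average payoff by more than $\varepsilon$.

The main theorem of [3] provides an ELE for two players who observe each other's actions and payoffs. Its proof gives a convergence time of order $k^8/\varepsilon^4$. The same paper shows that existence can fail when each player sees only its own payoff. For more than two players, it obtains existence only with a communication mechanism or under a restriction on the games [3, Section 8.3].

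We remove these restrictions, identify exactly how much payoff monitoring is needed, and find the rate of convergence. Call a player a *monitor* if it observes the payoffs of all players, and let $N=k^n$. There are three regimes.

| Monitors | Optimal total error after $t$ iterations ($n,k$ fixed) | Convergence time achieved |
|---|---|---|
| All players | $\Theta(1)$ | $\lceil (N-1)/\varepsilon\rceil$ |
| At least three, but not all | $\Theta(\log t)$ | $O(N\varepsilon^{-1}\log(1/\varepsilon))$ |
| Fewer than $\min(n,3)$ | $\Theta(t)$ | No ELE exists |

Thus perfect monitoring is far more than existence requires. Three monitors suffice for any number of players, and the others need not look at a single payoff. On the other hand, if each of 100 players sees all payoffs except that of the next player around a circle, then every payoff has 99 observers and there is still no ELE.

Sections 2 and 3 give the definitions and state the main theorem. Section 4 presents the algorithms, which are analyzed in Appendix A. Section 5 proves the impossibility result and treats bounded precision. Section 6 proves the lower bounds on convergence. Section 7 discusses earlier work and what remains open.

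## 2. Basic notions in game theory

There are $n\ge2$ players, each with action set $A=\{1,\dots,k\}$, where $k\ge2$. A *game* $G$ consists of payoff functions $u_i:A^n\to[0,1]$. A *mixed profile* $x=(x_1,\dots,x_n)$ consists of independent distributions on $A$, and functions on $A^n$ extend to mixed profiles by expectation. We write $[P]$ for the indicator of a statement $P$. For each game $G$, fix a Nash equilibrium $x(G)$.

For a player $i$ and a function $f:A^n\to[0,1]$, fix a profile $p(i,f)$ of *independent* mixed actions of the other players that minimizes $\max_{a_i}f(a_i,\cdot)$. If $f\le u_i$ and $x$ is a Nash equilibrium, then

$$\max_{a_i}f(a_i,p(i,f))\le\max_{a_i}f(a_i,x_{-i})\le u_i(x).\tag{1}$$

The Nash equilibria of a game do not change when $u_i$ is multiplied by a positive constant, or when a function of $a_{-i}$ is added to it. We use this fact repeatedly.

Our examples are built from a weighted form of Jordan's matching pennies [14]. Given $r\ge2$ players and weights $\omega_m:A\to(0,1]$, the *ring game* has payoffs

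$$H_m(a)=\omega_m(a_m)[a_m=a_{m+1}]\quad(m<r),\qquad H_r(a)=1-\omega_r(a_r)[a_r=a_1].$$

**Lemma 1.** *The ring game has a unique Nash equilibrium. In it, $x_{m+1}$ is proportional to $1/\omega_m$ for every $m$, where $x_{r+1}$ means $x_1$.*

**Proof.** For $m<r$, every best response of player $m$ lies in the support of $x_{m+1}$. Hence in equilibrium $\operatorname{supp}x_1\subseteq\dots\subseteq\operatorname{supp}x_r$. If $\operatorname{supp}x_1\ne A$, all best responses of player $r$ lie outside $\operatorname{supp}x_1$, a contradiction. So all supports are full. A profile with full supports is an equilibrium exactly when every player is indifferent, that is, when $\omega_m(a)x_{m+1}(a)$ is constant in $a$ for each $m$. □

## 3. Efficient learning equilibrium: definition

An unknown game is played repeatedly, and all players observe all actions. A *monitoring structure* specifies, for each $i$, the set $O_i\ni i$ of players who observe the payoff of $i$ after every iteration. The monitors are the members of $\bigcap_iO_i$. In the terminology of [3], monitoring is perfect when all players are monitors, and imperfect monitoring is the case $O_i=\{i\}$.

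A *policy* maps a player's past observations to a mixed action. Players randomize independently. They have no communication channel, correlation device or side payments.

Once $G$ is fixed, the payoffs are determined by the actions. A policy $\sigma_i$ therefore induces a map $\sigma_i^G$ from action histories to mixed actions. This map is itself a policy, which player $i$ may use in any game.

Let $W_i(G,\sigma,t)$ be the expected total payoff of $i$ in the first $t$ iterations under the policy profile $\sigma$. The *error* $\operatorname{err}_\sigma(t)$ is the least $L\ge0$ such that in every game $G$:

1. Some Nash equilibrium $x$ of $G$ satisfies $W_i(G,\sigma,t)\ge t\,u_i(x)-L$ for all $i$.
2. $W_i(G,(\tau_i,\sigma_{-i}),t)\le W_i(G,\sigma,t)+L$ for all players $i$ and policies $\tau_i$.

The *convergence time* $T_\sigma(\varepsilon)$ is the least positive integer $T$ such that $\operatorname{err}_\sigma(t)\le\varepsilon t$ for all $t\ge T$. The profile $\sigma$ is an *ELE* if $T_\sigma(\varepsilon)$ is bounded by a polynomial in $N$ and $1/\varepsilon$. One profile must serve for all $\varepsilon$, so an ELE is also an exact equilibrium of every repeated game under the lower limit of expected average payoffs.

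This is the definition of [3] for $n$ players, with two differences of presentation. First, [3] counts time from the start of a deviation. This changes $T$ by at most one, since an arbitrarily small perturbation makes any deviation start in the first iteration. Second, [3] permits a failure probability $\delta$, which we do not need because the inequalities concern expectations. Realized payoffs are treated at the end of Appendix A.

**Theorem 1.** *Fix $n,k\ge2$ and a monitoring structure with $\mu$ monitors.*

*(a) If $\mu=n$, some profile has $\operatorname{err}_\sigma(t)\le N-1$ for all $t$.*

*(b) If $3\le\mu<n$, some profile has $\operatorname{err}_\sigma(t)\le6N\log_2(2+4t/N)$ for all $t$. Every profile has $\operatorname{err}_\sigma(t)\ge c\ln t$ for all $t\ge t_0$, where $c>0$ and $t_0$ depend only on $n$ and $k$.*

*(c) If $\mu<\min(n,3)$, every profile has $\operatorname{err}_\sigma(t)\ge t/7$ for all $t$.*

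*(d) Whatever $\mu$ is, every profile has $\operatorname{err}_\sigma(t)\ge\dfrac{(N-k)\,t}{N-k+t}$ for all $t$.*

*In particular, an ELE exists if and only if $\mu\ge\min(n,3)$.*

Let $0<\varepsilon\le1/2$. Applying (d) at $t=T_\sigma(\varepsilon)$ gives $T_\sigma(\varepsilon)\ge(N-k)(1/\varepsilon-1)$. Part (a) achieves $\lceil(N-1)/\varepsilon\rceil$, so it is optimal even in its leading constant as $N\to\infty$ and $\varepsilon\to0$.

Part (b) achieves $O(N\varepsilon^{-1}\log(1/\varepsilon))$. In that regime every profile with finite $T=T_\sigma(\varepsilon)$ satisfies $\varepsilon T\ge c\ln T\ge c\ln(1/\varepsilon-1)$ for small $\varepsilon$. Thus the dependence on $\varepsilon$ is optimal. By (d), so is the dependence on $N$ for fixed $\varepsilon$.

Theorem 1 is the conjunction of Claims 1–5 below.

## 4. Efficient learning equilibrium: existence

Both algorithms keep the outline of [3]: explore the game, play an equilibrium, and punish a player who disrupts the exploration. Punishment uses a model that is optimistic for the punishers, as in R-max [2].

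**Exploration.** The players go through the $N$ joint actions in a fixed order. If someone departs from this order, exploration stops. The lowest-numbered player who departed is then the *adversary*, denoted $i$. Throughout, a player who is given no instruction plays action 1.

**The perfect monitoring algorithm:**

- **Play:** If exploration ends without a departure, play $x(G)$ forever.
- **Punish:** Otherwise, in each later iteration the players other than $i$ play $p(i,f)$. Here $f$ equals $u_i$ on the joint actions played so far, and equals $0$ elsewhere.

The punishers need not communicate. They all know $f$, and by (1) independent randomization is enough.

**Claim 1.** *With perfect monitoring, this algorithm has error at most $N-1$ at every horizon.*

When some players are not monitors, the monitors must inform them through their actions. Actions 1 and 2 encode the digits 0 and 1, and any other action is read as 0. Sending digits may be costly, and real numbers have infinitely many, so each digit is sent only when it is needed.

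We use the binary expansion that does not end in all ones, except that $1=0.111\ldots$. Truncation to $h$ digits is then a nondecreasing map on $[0,1]$ that lowers a number by an amount in $[0,2^{-h}]$.

**The three-monitor algorithm:**

Designate three monitors and explore.

**Play:** If there is no departure, the three compute $x=x(G)$. This profile is described by the $d=n(k-1)$ cumulative probabilities $x_m(1)+\dots+x_m(a)$, for $m\le n$ and $a<k$. For $h=1,2,\dots$, stage $h$ has two parts.

- *Announce.* For $d$ iterations, the three monitors send the $h$-th digits of these numbers. Everyone decodes by majority.
- *Act.* For $2^h$ iterations, everyone plays the profile $x^h$ whose cumulative probabilities are the truncations to $h$ digits.

**Punish:** If there is an adversary $i$, the *speaker* is the lowest-numbered designated monitor other than $i$. Initialize a table $f\equiv0$ and counters $c(a)=0$ for $a\in A^n$. Then repeat the following.

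- *Act.* The players other than $i$ play $p(i,f)$ for one iteration, called a *punishing iteration*. If the joint action is $a$, increase $c(a)$ by one.
- *Update.* If $c(a)$ is now one of $1,2,4,8,\dots$, the speaker uses one extra iteration to send the next unsent digit of $u_i(a)$. Set $f(a)$ to the resulting truncation.

Only the three designated monitors make use of payoff observations.

**Claim 2.** *If $n\ge4$ and there are at least three monitors, this algorithm has error at most $6N\log_2(2+4t/N)$ at horizon $t$.*

Claims 1 and 2 are proved in Appendix A.

## 5. Imperfect monitoring

We now show that the three monitors are necessary. The counterexamples in this section are described with two actions. For larger $k$, make actions $3,\dots,k$ copies of action 2.

The basic obstacle is that the other players may be unable to tell which of two suspects has deviated, while punishing either suspect rewards the other. The next lemma is a finite-horizon version of this familiar difficulty; compare the joint rationality condition of [13].

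**Lemma 2.** *Let $n\ge3$, and fix $\sigma$, $t$ and $\eta>0$. Suppose two games $G,G'$ have the following properties.*

1. *In both games, $|u_1(a)-[a_n=1]|\le\eta$ and $|u_2(a)-[a_n\ne1]|\le\eta$ for all $a$.*
2. *Every Nash equilibrium of $G$ has $x_n(1)=1$, and every Nash equilibrium of $G'$ has $x_n(1)=0$.*
3. *For every $m\ge3$ and every action history $h$ of length less than $t$, the total variation distance between $\sigma_m^G(h)$ and $\sigma_m^{G'}(h)$ is at most $\eta/(nt)$.*

*Then $\operatorname{err}_\sigma(t)\ge(1-9\eta)t/4$, even if the error is measured on these two games alone.*

**Proof.** Write the error as $\varepsilon t$. For a profile $\tau$ of policies that depend only on actions, let $\rho(\tau)$ be the expected fraction of the first $t$ iterations with $a_n=1$.

In $G$, every Nash payoff of player 1 is at least $1-\eta$. Hence $\rho(\sigma^G)\ge1-2\eta-\varepsilon$, and the average payoff of player 2 is at most $3\eta+\varepsilon$. Let $\tau$ be $\sigma^G$ with its second component replaced by $\sigma_2^{G'}$. This is a deviation by player 2 in $G$, so

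$$1-\rho(\tau)\le4\eta+2\varepsilon.$$

Let $\tau'$ be $\sigma^{G'}$ with its first component replaced by $\sigma_1^G$. The symmetric argument in $G'$ gives $\rho(\tau')\le4\eta+2\varepsilon$.

The profiles $\tau$ and $\tau'$ agree for players 1 and 2. By property 3, their first $t$ iterations can be coupled to coincide with probability at least $1-\eta$. Thus $\rho(\tau)\le\rho(\tau')+\eta$, which gives $1\le9\eta+4\varepsilon$. □

To apply the lemma, we need two games with different equilibria in which every non-monitor behaves almost identically. A non-monitor may see all payoffs but one, so it may well be able to distinguish the two games. We find games between which it does not in fact distinguish by adapting the Ramsey argument of Chandra, Furst and Lipton [5].

**Gallai's theorem** [10, Chapter 2]. *For every coloring of $\mathbb Z^r$ with finitely many colors and every finite $S\subset\mathbb Z^r$, there are $y\in\mathbb Z^r$ and an integer $\lambda\ge1$ such that $y+\lambda S$ is monochromatic.*

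**Claim 3.** *With fewer than $\min(n,3)$ monitors, $\operatorname{err}_\sigma(t)\ge t/7$ for all $\sigma$ and $t$.*

**Proof.** Suppose first that $n\ge3$. Number the players so that $3,\dots,n$ are not monitors. For each $m\ge3$, choose a player $\ell(m)$ whose payoff $m$ does not observe. Fix $\sigma$, $t$ and $\eta\in(0,1)$.

*A family of games.* For $z\in\mathbb Z^n$, let $H$ be the two-action ring game of players $1,\dots,n-1$ with

$$\omega_m(1)=\frac1{1+4^{z_m}},\qquad\omega_m(2)=\frac{4^{z_m}}{1+4^{z_m}}.$$

Define $G_z$ by $u_m=H_m$ for $3\le m<n$, and

$$u_1=(1-\eta)[a_n=1]+\eta H_1,\qquad u_2=(1-\eta)[a_n=2]+\eta H_2,$$

$$u_n=\frac{4^{z_n}[a=(1,\dots,1)]+2\,[a=(2,\dots,2)]}{4^{z_n}+2}.$$

Each $u_m$ depends on $z$ only through $z_m$. By Lemma 1, every equilibrium satisfies

$$\prod_{m<n}\frac{x_m(1)}{x_m(2)}=4^{z_1+\dots+z_{n-1}}.$$

The expected payoffs of actions 1 and 2 for player $n$ are therefore in the ratio $4^{\sum_m z_m}:2$. So player $n$ plays 1 if $\sum_m z_m\ge1$, and plays 2 if $\sum_m z_m\le0$.

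*A coloring.* Partition the mixed actions into finitely many cells of total variation diameter at most $\eta/(nt)$. For $m\ge3$, let $\chi_m(z)$ list the cell of $\sigma_m^{G_z}(h)$ for every action history $h$ of length less than $t$. This function takes finitely many values. It does not depend on $z_{\ell(m)}$, because that coordinate affects nothing that $m$ observes. Put $\chi=(\chi_3,\dots,\chi_n)$.

Color $y\in\mathbb Z^{n-1}$ by $\chi(y,-\sum_l y_l)$, and let $\mathbf e_l$ denote a unit vector. By Gallai's theorem, there are $y$ and $\lambda\ge1$ such that $y,\,y-\lambda\mathbf e_1,\dots,y-\lambda\mathbf e_{n-1}$ have the same color. Set $z=(y,\lambda-\sum_l y_l)$. The $n$ points $z-\lambda\mathbf e_l$ all have coordinate sum zero and the same value of $\chi$. Hence, for every $m\ge3$,

$$\chi_m(z)=\chi_m(z-\lambda\mathbf e_{\ell(m)})=\chi_m(z-\lambda\mathbf e_n).$$

The coordinates of $z$ sum to $\lambda\ge1$. So $G=G_z$ and $G'=G_{z-\lambda\mathbf e_n}$ satisfy Lemma 2. Since $\eta$ was arbitrary, $\operatorname{err}_\sigma(t)\ge t/4$.

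*Two players.* This case is a quantitative form of the argument in [3, Theorem 2]. Say that player 1 does not observe $u_2$. Consider games $G$ and $G'$, both with $u_1=[a=(1,1)]+\frac12[a=(2,2)]$, and with

$$u_2=\tfrac34[a_1=2]+\tfrac14[a_2=1]\ \text{ in }G,\qquad u_2=\tfrac34[a_1=2]+\tfrac14[a_2=2]\ \text{ in }G'.$$

Their unique Nash payoffs are $(1,\frac14)$ and $(\frac12,1)$, and $\sigma_1^G=\sigma_1^{G'}$. Write the error as $\varepsilon t$.

In $G$, player 1 averages at least $1-\varepsilon$, so the expected frequency of $a_1=2$ is at most $2\varepsilon$. Player 2 therefore averages at most $\frac14+\frac32\varepsilon$. In $G'$, player 2 averages at least $1-\varepsilon$, so the term $\frac34[a_1=2]$ averages at least $\frac34-\varepsilon$. Player 2 can collect this term in $G$ by using $\sigma_2^{G'}$. Thus $\frac34-\varepsilon\le\frac14+\frac52\varepsilon$, and $\varepsilon\ge1/7$. □

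The proof uses the fact that payoffs, as in [3], have unrestricted precision. If a bound on the precision is known and may enter the convergence time, the threshold changes. Each payoff still needs three observers, but they need not be the same three.

**Theorem 2.** *Let $b\ge4$ be an integer, and measure the error only on games whose payoffs are multiples of $2^{-b}$. If $|O_i|\ge\min(n,3)$ for every $i$, some profile has error $O(nNb)$ at all horizons. Otherwise every profile has error at least $t/10$ at every horizon $t$.*

**Proof.** For $n=2$, use Claim 1 and the two-player example above. Let $n\ge3$.

Suppose each payoff has three observers, and let $v_i=u_i(x(G))$. The players explore. If nobody departs, each of the $nN$ payoff entries is sent by three of its observers in $b+1$ iterations and decoded by majority. Then $x(G)$ is played forever. Put $D=N+nN(b+1)$. Following the algorithm gives player $i$ at least $tv_i-D$, and a deviation after exploration gives it at most $tv_i+D$.

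If $i$ departs during exploration, the others play $p(i,f)$, starting from $f\equiv0$. When a joint action $a$ first occurs in a punishing iteration, a fixed member of $O_i\setminus\{i\}$ sends $u_i(a)$ in $b+1$ extra iterations, and $f(a)$ is set to this value. By (1), player $i$ obtains at most $tv_i+N+N(b+2)$. The error is therefore $O(nNb)$.

Conversely, suppose that $O_1\subseteq\{1,2\}$ after renumbering. Let

$$u_1=\tfrac{15}{16}[a_n=1]+\tfrac1{16}[a_1=1]\ \text{ in }G,\qquad u_1=\tfrac{15}{16}[a_n=1]+\tfrac1{16}[a_1=2]\ \text{ in }G'.$$

In both games let $u_2=[a_n=2]$ and $u_n=[a_n=a_1]$, and let all other payoffs be zero. In equilibrium player 1 takes its dominant action and player $n$ copies it. Moreover $\sigma_m^G=\sigma_m^{G'}$ for $m\ge3$. Lemma 2 with $\eta=1/16$ gives error at least $7t/64$. □

## 6. Speed of convergence

We first show that the cost of exploring almost the whole game is unavoidable. The proof uses only the first requirement in the definition of the error.

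**Claim 4.** *Let $M=N-k$. In every monitoring structure, $\operatorname{err}_\sigma(t)\ge Mt/(M+t)$ for all $\sigma$ and $t$.*

**Proof.** Fix $\eta\in(0,1)$. By Lemma 1, there is an $n$-player ring game $H$ whose unique equilibrium is fully mixed and has $x_m(1)\ge1-\eta/n$ for all $m$.

There is $\gamma\in(0,1)$ with the following property: if no player can gain more than $\gamma$ by deviating from a mixed profile in $H$, then that profile gives every action of every player probability greater than $\gamma$. Otherwise, letting $\gamma\to0$ and taking a limit point would give an equilibrium that is not fully mixed.

Choose $\Lambda>\max(\gamma^{-(n-1)},1/\eta)$. For a joint action $q$, define $H^q_m(a)=H_m(a)+\Lambda[a=q]$ for all $m$.

*The only equilibrium of $H^q$ is $q$.* Let $x$ be an equilibrium and put $p_m=x_m(q_m)$. Since $H_m$ takes values in $[0,1]$,

$$\Lambda\prod_{l\ne m}p_l>1\quad\text{implies}\quad p_m=1.\tag{2}$$

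Suppose that $p_m\le\gamma$ for some $m$. Then (2) gives $\Lambda\prod_lp_l\le\gamma$. For every player $l$ and action $a_l$,

$$H_l(a_l,x_{-l})\le H^q_l(a_l,x_{-l})\le H^q_l(x)\le H_l(x)+\gamma.$$

This contradicts the choice of $\gamma$. So all $p_m$ exceed $\gamma$, and by (2) they all equal 1.

*The games.* Let $B$ consist of the $M$ joint actions with $(a_2,\dots,a_n)\ne(1,\dots,1)$. Define $G^0$ by

$$u_1=(1-\eta)[a\notin B]+\frac{\eta H_1}{\Lambda+1},\qquad u_m=\frac{H_m}{\Lambda+1}\quad(m\ge2).$$

For $q\in B$, define $G^q$ in the same way from $H^q$. As $[a\notin B]$ does not depend on $a_1$, these games have the same equilibria as $H$ and $H^q$ respectively.

Let $L=\operatorname{err}_\sigma(t)$, and let $P_q$ be the probability that $q$ occurs in the first $t$ iterations. This probability is the same in $G^0$ and $G^q$, since the two games differ only at $q$.

In $G^0$, the Nash payoff of player 1 is at least $1-2\eta$, while $u_1\le1-(1-\eta)[a\in B]$. Hence

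$$(1-\eta)\sum_{q\in B}P_q\le L+2\eta t.$$

In $G^q$, the Nash payoff of player 2 is at least $1-\eta$, while $u_2\le\eta$ away from $q$. Hence $P_q\ge1-2\eta-L/t$. Combining these inequalities and letting $\eta\to0$ gives $M(1-L/t)\le L$, as required. □

Next we show that a single unobserved payoff forces logarithmic error. We construct games in which a non-monitor can hold a deviator to its Nash payoff only if it knows a hidden number $\theta$ accurately. The other players can tell it about $\theta$ only by biasing their mixed actions, and the deviator profits from every such bias.

**Claim 5.** *If $n\ge4$ and some player is not a monitor, then $\operatorname{err}_\sigma(t)\ge c\ln t$ for all $\sigma$ and all $t\ge t_0$, where $c>0$ and $t_0$ depend only on $n$ and $k$.*

**Proof.** Number the players so that $n-1$ does not observe the payoff of $n$. Fix $\sigma$ and $t$.

*Step 1: the games.* Let $\pi\in\mathbb R^k$ be the uniform distribution, and let $|\cdot|$ denote the Euclidean norm. Put

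$$w=\frac{\mathbf e_1-\mathbf e_2}{2k},\qquad\beta=\frac1{nk}.$$

For $\theta\in[0,1]$, the vector $\pi+\theta w$ is a fully mixed action. Given a joint action $a$, write $\phi_m=\mathbf e_{a_m}-\pi$, so that $\langle\phi_l,\phi_m\rangle=[a_l=a_m]-1/k$. Let $\psi_m=\phi_m$ for $m\le n-2$, and let $\psi_{n-1}=\phi_{n-1}-\theta w$. Define

$$g_n=\sum_{m<n}\langle\phi_n,\psi_m\rangle-2\beta\sum_{l<m<n}\langle\psi_l,\psi_m\rangle.$$

Then $g_n=F+\theta F'$, where

$$F=\sum_{m<n}\langle\phi_n,\phi_m\rangle-2\beta\sum_{l<m<n}\langle\phi_l,\phi_m\rangle,\qquad F'=-\langle\phi_n,w\rangle+2\beta\sum_{m\le n-2}\langle\phi_m,w\rangle.$$

Let $F_2$ be the sum of those terms of $F$ that involve $a_1$ but not $a_2$, and let $F_1=F-F_2$. Let $H$ be the ring game of players $1,\dots,n-2$ with all weights equal to 1. Define $g_m=H_m$ for $3\le m\le n-2$, and

$$g_1=-F_1,\qquad g_2=-F_2+\frac{H_2}t,\qquad g_{n-1}=-F'+\frac{[a_{n-1}\ne a_n]}t.$$

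The functions $F,F_1,F_2$ are bounded in absolute value by $3n/2-1$, and $|F'|\le2$. So $|g_m|\le2n$ for all $m$, and $u_m=\frac12+g_m/(4n)$ defines a game $G_\theta$. Only $u_n$ depends on $\theta$. At every joint action,

$$g_1+g_2+\theta g_{n-1}+g_n\le2/t.\tag{3}$$

We measure payoffs by the functions $g_m$ from now on, and put $L=4n\operatorname{err}_\sigma(t)$.

*Step 2: the equilibrium.* The only term of $g_1$ that involves $a_1$ is $2\beta\langle\phi_1,\phi_2\rangle$, and $F_2$ does not involve $a_2$. So players $1,\dots,n-2$ have the same best responses as in $H$. By Lemma 1, they all play $\pi$ in any equilibrium $x$.

Put $y=x_{n-1}-\pi-\theta w$. The best responses of player $n$ are then the actions that maximize $y$. Since $F'$ does not involve $a_{n-1}$, those of player $n-1$ are the actions that minimize $x_n$.

Suppose $y\ne0$. As its coordinates sum to zero, the support of $x_n$ is a proper subset of $A$ on which $y>0$, and hence on which $x_{n-1}>0$. But player $n-1$ then uses only actions outside that support, a contradiction. So $x_{n-1}=\pi+\theta w$. This action is fully mixed, which forces $x_n=\pi$.

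Every term of $F$ and $F'$ thus has expectation zero in equilibrium. The Nash payoffs of players $1$, $2$ and $n-1$ are therefore nonnegative, and each of them has expected total at least $-L$ under $\sigma$. By (3), player $n$ has expected total at most $3L+2$ under $\sigma$. Consequently, no deviation gives player $n$ more than $4L+2$.

*Step 3: a deviation.* At an action history $h$, let $x_m=\sigma_m^{G_\theta}(h)$ for $m<n$. Put

$$y_m=x_m-\pi\quad(m\le n-2),\qquad y_{n-1}=x_{n-1}-\pi-\theta w,\qquad S=\sum_{m<n}y_m.$$

Note that $x_{n-1}$ is a function of $h$ alone and does not depend on $\theta$.

In $G_\theta$, let player $n$ play $x_n=\pi+\beta S$. This is a mixed action, because the coordinates of each $y_m$ lie in $[-1,1]$ and sum to zero. By independence, the conditional expectation of $g_n$ in this iteration is

$$\beta|S|^2-2\beta\sum_{l<m<n}\langle y_l,y_m\rangle=\beta\sum_{m<n}|y_m|^2.$$

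Let $K=\lceil t^{1/4}\rceil$. Draw $\theta$ uniformly from $\{1/K,2/K,\dots,1\}$, and run the corresponding deviation in $G_\theta$. With superscripts denoting iterations, define

$$Q=\mathbb E\sum_{s=1}^t\sum_{m<n}|y_m^s|^2.$$

Averaging the conclusion of Step 2 over $\theta$ gives

$$\beta Q\le4L+2.\tag{4}$$

*Step 4: little is revealed unless $Q$ is large.* We use standard facts about mutual information $I$ and relative entropy $D$, with natural logarithms [7]. Let $h_s$ be the action history after $s$ iterations. The chain rule gives

$$I(\theta;h_t)=\sum_{s\le t}I(\theta;a^s\mid h_{s-1}).$$

Each summand is at most the expected relative entropy of the law of $a^s$ given $(\theta,h_{s-1})$ with respect to any reference law that depends only on $h_{s-1}$. Take the product law in which player $n-1$ plays $x^s_{n-1}$ and all others play $\pi$. For any mixed action $x$,

$$D(x\|\pi)\le\sum_ax(a)(kx(a)-1)=k|x-\pi|^2.$$

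Also $|x_n-\pi|^2\le\beta^2n\sum_{m<n}|y_m|^2$. Therefore

$$I(\theta;h_t)\le k(1+\beta^2n)Q\le2kQ.\tag{5}$$

*Step 5: much is revealed unless $Q$ is large.* Choose $s\le t$ with $\mathbb E|y^s_{n-1}|^2\le Q/t$. The quantity $\hat\theta=2k\,(x^s_{n-1}(1)-1/k)$ is a function of $h_t$, and $|\hat\theta-\theta|\le2k|y^s_{n-1}|$. By Markov's inequality, rounding $\hat\theta$ to the nearest grid point fails to recover $\theta$ with probability at most $16k^2K^2Q/t$.

If this bound is at most $1/2$, Fano's inequality gives $I(\theta;h_t)\ge\frac12\ln K-\ln2$. Together with (5), this shows that in all cases

$$Q\ge\min\left\{\frac t{32k^2K^2},\ \frac{\ln K-2\ln2}{4k}\right\}.$$

For $t$ large in terms of $k$, the right side is at least $(\ln t)/(20k)$. By (4),

$$16n\operatorname{err}_\sigma(t)+2\ge\frac{\ln t}{20nk^2},$$

which proves the claim. □

## 7. Discussion

### 7.1. Related work

The closest result is Theorem 1 of [3], whose existence statement is the case $n=2$ of Theorem 1(a). Later work on learning equilibrium weakened the monitoring assumption by restricting the games. Brafman and Tennenholtz [4] treated symmetric games. Ashlagi, Monderer and Tennenholtz [1] defined the concept for general monitoring devices and constructed robust learning equilibria for first-price auctions. On the negative side, Shah and Marden [16] showed that no completely uncoupled welfare-maximizing algorithm is immune to strategic deviation. We keep the class of all games and the original Nash benchmark.

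In economics, Gossner and Vieille [9] characterized equilibrium payoffs when players learn unknown payoffs under symmetric information. Wiseman [18] and Sugaya and Yamamoto [17] proved folk theorems with learning from public and private signals respectively. These papers already show that learning and equilibrium are compatible for many players in the limit. Their subject is the set of long-run payoffs, whereas ours is a time bound that holds uniformly over all games.

Renault and Tomala [15] studied learning a state despite a unilateral deviation. Hörner, Lovo and Tomala [13] gave conditions on initial information for belief-free equilibria to exist. Majority voting among three informed players and the difficulty with two suspects both come from this line of work, and Theorem 2 is its natural counterpart for payoff monitoring. Theorem 1 shows that efficiency over all games demands more: the same three players must observe every payoff.

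Communication complexity was used to bound learning time by Conitzer and Sandholm [6] and by Hart and Mansour [11]. Fearnley, Gairing, Goldberg and Savani [8] showed that finding an exact equilibrium of a bimatrix game requires querying all its entries, and Hart and Nisan [12] proved exponential query bounds for many players. Claim 4 is related, but concerns an easier task: the players need only approximately dominate some Nash payoff, and they are charged only for the payoff they lose.

### 7.2. Multi-player games

Theorem 1(a) answers the question left open in [3, Section 8.3]. The punishers do not have to act as one correlated player, because a Nash payoff is never below the minmax value against independent opponents. That section also points out that the game grows exponentially with $n$. Theorem 1(d) shows that the convergence time of every ELE must grow with it.

Efficiency here is measured in iterations. We do not claim that $x(G)$ or $p(i,f)$ can be computed in polynomial time.

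### 7.3. What remains open

In the middle regime, our upper bound is optimal in $N$ for fixed $\varepsilon$, and in $\varepsilon$ for fixed $n$ and $k$. We have not shown that the coefficient of $\log t$ must grow like $N$. Our lower bounds also use the exact Nash benchmark of [3], and a benchmark based on approximate equilibria may behave differently. Finally, we have assumed public actions throughout, and the classification for partially observed actions remains to be found.

## Appendix A. ELE existence proofs

Fix a game $G$ and a player $i$, and let $v=u_i(x(G))$.

**Proof of Claim 1.** For $t<N$ the error is trivially at most $N-1$. Let $t\ge N$, and put $R=\sum_{a\in A^n}u_i(a)$. Following the algorithm gives expected total $R+(t-N)v$. Since $R\ge v$, this is at least $tv-(N-1)$.

Now let $i$ use any policy. Write its payoff in each iteration as

$$u_i(a)[a\text{ is new}]+u_i(a)[a\text{ was played before}].$$

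The first terms sum to at most $R$ along every play. The second term is zero in iteration 1, and at most 1 in each of iterations $2,\dots,N$.

In every later iteration, the second term has conditional expectation at most $v$. If the others are playing their parts of $x(G)$, this is the Nash condition. If they are punishing $i$, the term equals $f(a)$ and (1) applies. The expected total is thus at most $R+(N-1)+(t-N)v$, a gain of at most $N-1$. □

For Claim 2 we treat the two continuations separately. Each lemma counts the iterations after exploration has ended, up to iteration $t$, and conditions on the history of the exploration. All players other than $i$ follow the three-monitor algorithm.

**Lemma A.1.** *Suppose exploration ends without a departure, and $t\ge N$. If $i$ follows the algorithm, its expected total is at least $(t-N)v-2d\log_2t$. Under any policy, it is at most $(t-N)v+2d\log_2t$.*

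**Proof.** A single player cannot change a majority, so all digits are decoded correctly. Sample $x_m$ and $x_m^h$ from the same uniform number in $[0,1]$. They differ with probability at most $(k-1)2^{-h}$. Hence replacing any set of components of $x$ by those of $x^h$ changes an expected payoff by at most $d2^{-h}$.

In each acting iteration of stage $h$, following the algorithm therefore yields at least $v-d2^{-h}$, and any action yields at most $v+d2^{-h}$. There are $2^h$ such iterations and $d$ announcing iterations. So each stage, complete or not, contributes at most $2d$ to either discrepancy.

At least $N+2^h-2\ge2^h$ iterations precede stage $h$. Thus at most $\log_2t$ stages begin by iteration $t$. □

**Lemma A.2.** *If $i$ departs during exploration, its expected total under any policy is at most $tv+2N\log_2(1+2t/N)$.*

**Proof.** The speaker is truthful, so $f\le u_i$ at all times. In a punishing iteration, write $u_i(a)=f(a)+(u_i(a)-f(a))$. By (1), the first terms have expected sum at most $tv$.

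Before the $j$-th occurrence of $a$ in a punishing iteration, $\lceil\log_2j\rceil$ digits of $u_i(a)$ have been sent. At that occurrence, $u_i(a)-f(a)\le1/j$. Let $c(a)$ be the value of the counter at time $t$. If $c(a)\ge1$, the second terms for $a$ sum to at most $1+\ln c(a)$, and $a$ causes at most $1+\log_2c(a)$ extra iterations, each paying at most 1.

Both quantities are at most $\log_2(1+2c(a))$. By concavity and $\sum_ac(a)\le t$, their total along every play is at most

$$2\sum_{a\in A^n}\log_2(1+2c(a))\le2N\log_2(1+2t/N).\qquad\square$$

**Proof of Claim 2.** The case $t<N$ is trivial. Let $t\ge N$, and put $J=N\log_2(1+2t/N)$. Exploration pays between $0$ and $N$. By the two lemmas, following the algorithm yields at least $tv-N-2d\log_2t$, and any deviation yields at most $tv+N+2d\log_2t+2J$. Hence

$$\operatorname{err}_\sigma(t)\le2N+4d\log_2t+2J.$$

For $n\ge4$ we have $n^2\le2^n$, and

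$$(k-1)\log_2k\le(k-1)^2\le(k/2)^4\le(k/2)^n.$$

It follows that $d\log_2N=n^2(k-1)\log_2k\le N$, and in particular $d\le N$. So $d\log_2t=d\log_2N+d\log_2(t/N)\le N+J$. The error is at most $6N+6J=6N\log_2(2+4t/N)$. □

**Realized payoffs.** Each bound on a deviator's total in this appendix has one part that holds along every play, and another that bounds the conditional expectations of terms in $[0,1]$. By the Azuma–Hoeffding inequality, the deviator's realized total exceeds the bound by more than $\sqrt{2t\ln(1/\delta)}$ with probability at most $\delta$. The algorithms therefore also give the guarantee with failure probability $\delta$ for the deviator's realized average, after $O(\varepsilon^{-2}\log(1/\delta))$ further iterations and with $\varepsilon$ halved in the time bounds. Conversely, such a guarantee implies the one in expectation with $\varepsilon+\delta$ in place of $\varepsilon$. The existence criterion of Theorem 1 is thus the same under this reading.
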